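# ADAPTIVE ALLOCATION WITHOUT A PARAMETRIC MODEL AND THE BAYES RISK OF THE DIRICHLET BANDIT

Claude

*Autonomous unpublished manuscript*

We determine the asymptotic Bayes risk, including its constant, of the $k$-armed bandit problem with horizon $N$ and Dirichlet process priors. The base distributions may be any nondegenerate laws with finite variance. The risk is the sum of a $(\log N)^2$ term, of the kind found by Lai (1987) for exponential families, and a new term that pays for large rewards not yet observed. The new term is negligible if the right tail is lighter than exponential, changes the constant if it is exponential, and is a power of $N$ if it is of Pareto type. A simple upper confidence bound rule is asymptotically Bayes in all cases. We also construct a single rule, using neither a prior nor a family of distributions, that is asymptotically Bayes for all of Lai's exponential families and all light-tailed Dirichlet priors at once.

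*Key words and phrases.* Sequential allocation, Bayesian nonparametrics, Dirichlet process, upper confidence bounds, self-normalized sums.

**1. Introduction and summary.** Consider $k\ge2$ populations with unknown distributions $F_j$, means $\mu_j$ and variances $\sigma_j^2$. An allocation rule $\varphi$ takes $N$ observations one at a time, choosing each population in the light of the earlier observations, with the aim of making the expected total large. Let $T_N(j)$ be the number of observations taken from $F_j$, and put

$$\mu^*=\max_i\mu_i,\qquad \mu_j^*=\max_{i\ne j}\mu_i,\qquad \Delta_j=\mu^*-\mu_j .$$

Given a prior $H$ for $(F_1,\dots,F_k)$, the problem is to minimize the Bayes risk

$$r_N(\varphi)=\sum_{j=1}^kE[\Delta_jT_N(j)].\tag{1.1}$$

We write $r_N^*=\inf_\varphi r_N(\varphi)$. Throughout, $E$ averages over both the prior and the observations, and $E[X;A]=E[XI_A]$.

Lai (1987) solved this problem asymptotically when the $F_j$ lie in a known one-parameter exponential family and $H$ is smooth. In a form free of the parametrization, his result reads

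$$r_N^*\sim\frac12\sum_{j=1}^ka_j(\log N)^2,\qquad a_j=\lim_{x\downarrow0}x^{-1}E[\sigma_j^2;\,0<\Delta_j\le x].\tag{1.2}$$

Later work on this result and on Lai's rule includes Kaufmann (2018), Atsidakou et al. (2023) and Ren and Zhang (2024).

In applications the form of the $F_j$ is seldom known. The frequentist theory of Lai and Robbins (1985) has been carried to nonparametric models by Burnetas and Katehakis (1996), Honda and Takemura (2015) and others. It needs a known restriction on the right tails, without which logarithmic regret cannot be guaranteed [Ashutosh et al. (2021)]. The Bayesian nonparametric problem was posed by Clayton and Berry (1985), using the Dirichlet process of Ferguson (1973). They and Chattopadhyay (1994) obtained structural properties of the optimal rules. Vashishtha and Maillard (2025) gave a bound of order $N^{1/2}$ for posterior sampling. To our knowledge, even the order of $r_N^*$ has been unknown for Dirichlet priors with unbounded rewards.

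Suppose that the $F_j$ are independent Dirichlet processes with mass $M$ and a nondegenerate base distribution $G$, having mean $m$ and finite variance. We show that

$$r_N^*\sim\tfrac12M(E\mu^*-m)(\log N)^2+\sum_{j=1}^kEJ(N\Delta_j),\tag{1.3}$$

where

$$J(y)=\inf_{s>0}\{s+ys^{-1}E(Z-s)^+\},\qquad Z=\int(x-m)\,d\gamma(x),\tag{1.4}$$

and $\gamma$ is the gamma process with shape measure $MG$. No regularity of the tail of $G$ is assumed.

The first term in (1.3) is (1.2). It comes from populations that are nearly tied with the best. The second comes from populations that look clearly inferior but might have a small, unobserved atom far to the right. It follows from (1.3) that Lai's formula holds if and only if $\int e^{tx}\,dG<\infty$ for every $t>0$. If $G$ is exponential with mean $c$, the coefficient of $(\log N)^2$ increases by $(k-1)c/4$. If $G$ has a Pareto tail of index $p>2$, the risk has order $N^{1/(p+1)}$.

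The rules that attain (1.3) sample from the population with the largest index

$$\bar Y_n+\hat\sigma_n(2g_n/n)^{1/2}+B_n/n .\tag{1.5}$$

Here $\bar Y_n$ and $\hat\sigma_n$ are the mean and standard deviation of its $n$ observations, $g_n$ is close to Lai's $\log(N/n)$, and $B_n$ is an allowance for the unseen tail. Indices of this shape are due to Audibert, Munos and Szepesvári (2009) for bounded rewards. Allowances for an unseen tail appear in Baudry, Saux and Maillard (2021). We find the allowance that gives the exact Bayes risk. We also show that one fixed allowance attains (1.2) over a wide class of models, so that Lai's constant can be reached without knowing the family.

Section 2 studies the bounds (1.5). Section 3 states the main theorems and bounds the risks of the rules, and Section 4 gives matching lower bounds. Section 5 evaluates $J$.

**2. Upper confidence bounds for the mean of an unknown distribution.** Let $Y_1,Y_2,\dots$ be i.i.d. with distribution $F$, mean $\mu$ and variance $0<\sigma^2<\infty$. Write $P_F,E_F$ when $F$ is held fixed. Let $V_n=\sum_1^n(Y_i-\bar Y_n)^2$. We always take $N$ large, and set

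$$\ell=\log N,\qquad\omega=\ell^{1/3},\qquad n_0=\lceil\ell^{7/4}\rceil,\qquad g_n=\log^+(N/n)+\omega .$$

An *allowance* is a sequence of statistics $B_n=B_n(Y_1,\dots,Y_n)\ge0$. Define $U_n=\infty$ for $n<n_0$ and

$$U_n=\bar Y_n+n^{-1}\{(2V_ng_n)^{1/2}+B_n\},\qquad n_0\le n\le N.\tag{2.1}$$

Let $L=\min_{n\le N}U_n$ and $\tau(\lambda)=N\wedge\inf\{n:U_n<\lambda\}$. The *distribution-free allowance* is the constant

$$B_n=B=\ell^2/\log\ell .\tag{2.2}$$

Put $\kappa(F)=E_F|Y_1-\mu|^3/\sigma^2$, so that $\kappa\ge\sigma$. The letter $C$ denotes constants that depend at most on the prior.

THEOREM 1. (i) *Let $\delta>0$, $0<\varepsilon\le\frac12$ and $\tau=\tau(\mu+\delta)$. For any allowance and any integer $r\ge n_0$,*

$$(1-\varepsilon)\delta E_F\tau\le\frac{\sigma^2(g_r+1)}{2\varepsilon\delta}+2r\delta+E_F\max\{B_n:r\vee(\tau-1)\le n\le N\},\tag{2.3}$$

*where an empty maximum is zero.*

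(ii) *Use the allowance* (2.2). *If $N$ exceeds an absolute constant and $\kappa(F)\le\ell/(\log\ell)^2$, then for all $\delta>0$,*

$$NP_F\{L<\mu-\delta\}\le1+\sigma^2/\delta^2 .\tag{2.4}$$

PROOF. Let $y_i=Y_i-\mu$.

(i) We may assume $r<N$. Put $\alpha=\varepsilon\delta/\sigma^2$ and $z_i=\delta-y_i-\alpha y_i^2$. Then $E_Fz_i=(1-\varepsilon)\delta$ and $z_i\le\delta+1/(4\alpha)$. Let $\tau'=N\wedge\inf\{n\ge r:U_n<\mu+\delta\}$, so that $\tau'\ge\tau$.

For $n\ge r$ we have $(2V_ng_n)^{1/2}\le\alpha\sum_1^ny_i^2+g_r/(2\alpha)$. On $\{\tau'>r\}$, the inequality $U_{\tau'-1}\ge\mu+\delta$ therefore gives

$$\sum_1^{\tau'}z_i\le g_r/(2\alpha)+B_{\tau'-1}+\delta+1/(4\alpha).$$

On $\{\tau'=r\}$ the sum is at most $r\delta+|\sum_1^ry_i|$. The expectation of this bound is at most $r\delta+\sigma r^{1/2}\le(1+\varepsilon)r\delta+1/(4\alpha)$. Wald's identity now yields (2.3).

(ii) Let $D_n=-\sum_1^ny_i$ and $n_1=1+\ell^5\sigma^2/\delta^2$. For $n\le n_1$ we use a self-normalized supermartingale of the kind treated by de la Peña, Lai and Shao (2009). By Taylor's theorem,

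$$\exp\{u-(1+\eta)u^2/2\}\le1+u-\eta u^2/2+C_0|u|^3$$

for all real $u$ and $0\le\eta\le1$, with $C_0$ absolute. For $0<s\le4\ell/B$ take $\eta=2C_0s\kappa$, which is at most 1. Then

$$\exp\Big\{sD_n-\tfrac12(1+\eta)s^2\sum_1^ny_i^2\Big\}\tag{2.5}$$

is a supermartingale. Restrict $s$ to the $O(\ell^2)$ numbers $(4\ell/B)(1-1/\ell)^i$, $i\ge0$, that exceed $N^{-4}$.

Outside an event of probability at most $N^{-2}$, we have $\max_{n\le N}D_n\le N^4$. Suppose in addition that $U_n<\mu$ for some $n\le n_1$, so that $D_n>(2V_ng_n)^{1/2}+B$. Choose a grid point $s=2g_nz/D_n$ with $1-1/\ell\le z\le1$. Since $g_n\kappa=o(B)$, we have $\eta\le B/D_n$. Hence

$$(1+\eta)\sum_1^ny_i^2=(1+\eta)(V_n+D_n^2/n)\le D_n^2/(2g_n)+2D_n^2/n .$$

The exponent in (2.5) is then at least

$$g_n(2z-z^2)-4g_n^2/n_0\ge g_n-\omega/2\ge\log(N/n_1)+\omega/2.$$

By the maximal inequality,

$$P_F\{U_n<\mu\text{ for some }n\le n_1\}\le C\ell^2e^{-\omega/2}n_1/N+N^{-2}.\tag{2.6}$$

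Cover the remaining $n$ by at most $2\ell$ blocks $(r,2r]$, where $r=2^in_1<N$. In such a block put $R=r\delta/\ell^2$ and $p=2r\sigma^2/R^2$, and note that $p\le2/\ell\le e^{-2}$. Call $y_i$ an outlier if $y_i<-R$, and let $y_i'=-y_iI_{\{y_i\ge-R\}}$.

If at most $g_n/2$ of $y_1,\dots,y_n$ are outliers and $D_n>0$, the Schwarz inequality gives

$$D_n\le\sum_1^ny_i'+(g_nV_n/2)^{1/2}+D_n/2 .$$

In this case $U_n<\mu-\delta$ forces $\sum_1^ny_i'>r\delta/2$. Now $y_i'\le R$ and $E_Fy_i'\le0$, so $E_Fe^{y_i'/R}\le1+\sigma^2/R^2$. The probability that $\sum_1^ny_i'>r\delta/2$ for some $n\le2r$ is thus at most $\exp(1-\ell^2/2)$.

Otherwise the first $2r$ observations contain more than $\bar g/2$ outliers, where $\bar g=\log(N/2r)+\omega$. This has probability at most

$$p^{\bar g/2}\le pe^{2-\bar g}=4e^2\ell^4e^{-\omega}\sigma^2/(N\delta^2).$$

Sum over the blocks and add (2.6). Since $e^{-\omega/2}$ decreases faster than any power of $\ell$, (2.4) follows. □

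Now let $F$ have the Dirichlet prior $\mathscr D(MG)$, where $M>0$ and $G$ is nondegenerate with mean $m$ and finite variance. We use the standard representation of the posterior [Ferguson (1973)]. Given $Y_1,\dots,Y_n$,

$$F\overset{d}{=}W^{-1}\Big(\gamma+\sum_1^n\xi_i\delta_{Y_i}\Big).\tag{2.7}$$

Here $\gamma$ is as in (1.4), the $\xi_i$ are independent standard exponential variables, and $W$ is the total mass. The variable $W$ has mean $M+n$ and is independent of the normalized measure.

Write $\Psi(s)=E(Z-s)^+$. The variable $Z$ has mean zero and is nondegenerate. It has no atoms off zero, because it has a gamma variable as an independent factor. So for each $t>0$ there is a unique $b(t)>0$ with

$$E[Z;\,Z>b(t)]=t\,b(t).\tag{2.8}$$

The *Dirichlet allowance* is

$$B_n=b(n/N)+2c_n(g_n+M),\qquad c_n=\max(m,Y_1,\dots,Y_n)-\bar Y_n .\tag{2.9}$$

LEMMA 1. (i) *We have $\sigma>0$ a.s. and $E\sigma^2<\infty$. The measure $E[\sigma^2;\mu\in d\lambda]$ has the bounded density*

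$$v(\lambda)=ME[\mu-m;\,\mu>\lambda].$$

*In particular, $\mu$ has a density.*

(ii) *The function $J$ is concave and nondecreasing, $J(0)=0$, and $J(y)=o(y)$ as $y\to\infty$. The function $b$ is decreasing, $tb(t)$ is nondecreasing, and*

$$b(t)+\Psi(b(t))/t=J(b(t)/t).\tag{2.10}$$

*If $n>K\ge J(N)$, then $b(n/N)\le K$.*

(iii) *Let $\Lambda(F)=E_F\max_{n\le N}2c_n(g_n+M)$. Then $E\Lambda^2=O(\ell^3)$.*

PROOF. (i) Choose $x_1<x_2$ such that $(-\infty,x_1]$ and $[x_2,\infty)$ have positive $G$-measure. Then

$$\sigma^2\ge(x_2-x_1)^2F(-\infty,x_1]\,F[x_2,\infty)>0\quad\text{a.s.}\tag{2.11}$$

Also $E\sigma^2\le\operatorname{Var}G$.

Suppose first that $MG$ has finitely many atoms $z_i$, with masses $\alpha_i$. Then $\mu=\sum z_i\gamma_i/\sum\gamma_i$ for independent gamma variables $\gamma_i$, and $\sum z_i\gamma_i\,\partial\mu/\partial\gamma_i=\sigma^2$. Integration by parts gives $E[\gamma_i\,\partial\Phi/\partial\gamma_i]=E[(\gamma_i-\alpha_i)\Phi]$. Take $\Phi=f(\mu)$, multiply by $z_i$ and sum, to obtain

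$$E[\sigma^2f'(\mu)]=ME[(\mu-m)f(\mu)]$$

whenever $f'$ is continuous with compact support. [This is a case of the stationarity equation of the Fleming–Viot process; see Ethier and Kurtz (1993).]

For general $G$, approximate $x$ by simple functions in $L^2(G)$. The corresponding means converge in $L^2$ and the variances in $L^1$, so the identity persists. Its right side equals $\int f'v\,d\lambda$, which proves (i).

(ii) The first assertions follow from (1.4) and (2.8). The function $s+y\Psi(s)/s$ is convex in $s$, with derivative $1-ys^{-2}E[Z;Z>s]$. When $y=b(t)/t$, this derivative vanishes at $s=b(t)$, which proves (2.10). For $b=b(n/N)$, concavity then gives $b\le J(Nb/n)\le K\max(1,b/n)$. If $n>K$, this forces $b\le K$.

(iii) By the urn scheme of Blackwell and MacQueen (1973), $Y_i$ is a fresh draw from $G$ with probability $M/(M+i-1)$, and otherwise repeats an earlier value. Hence $E\max_{i\le N}(Y_i-m)^2=O(\ell)$. Finally, $c_n\le2\max_{i\le N}|Y_i-m|$ and $g_n\le2\ell$. □

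For the Dirichlet allowance let $K=K_N$ be any sequence with $K\ge\ell^2+J(N)$. For the distribution-free allowance let $K=\ell^2$ and $\Lambda=0$. In both cases, (2.3) with $\varepsilon=\frac12$ and $r=\lfloor\sigma^2/\delta^2+K\rfloor+1$ gives

$$\delta E_F\tau(\mu+\delta)\le\frac{2\sigma^2}{\delta}\Big\{\Big(\ell\wedge\log^+\frac{N\delta^2}{\sigma^2}\Big)+2\omega\Big\}+5K\delta+2K+2\Lambda .\tag{2.12}$$

In the Dirichlet case we shall also use

$$J(Nx)\le K\max(1,x),\qquad E\sup_{n\ge n_0}(\bar Y_n-\mu)^2\le4E\sigma^2/n_0 .\tag{2.13}$$

These follow from concavity and from Doob's inequality for reversed martingales.

The next theorem bounds the sum of two costs: that of wrongly abandoning a population, and that of the allowance which guards against doing so. For Pareto tails the two have the same order, so they must be treated together.

THEOREM 2. *Let $F\sim\mathscr D(MG)$, use the allowance* (2.9), *and let $\tau=\tau(\lambda)$. Then, uniformly in real $\lambda$,*

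$$NE[(\mu-\lambda)^+;L<\lambda]+Eb(\tau/N)\le EJ\big(N(\lambda-\bar Y_\tau)^+\big)+o(K)(1+|\lambda|).\tag{2.14}$$

*The right side is at most $CK(1+|\lambda|)$.*

PROOF. Fix $Y_1,\dots,Y_n$ with $U_n<\lambda$, and write $c=c_n$, $t=n/N$ and $b=b(t)$. In (2.7) we have $W(\mu-\bar Y_n)\le S+Z$, where

$$S=\sum_1^n\xi_i(Y_i-\bar Y_n)+c\,\gamma(\mathbb R).$$

For $0\le sc<1$ and $u\le sc$ we have $-\log(1-u)\le u+u^2/\{2(1-sc)\}$. Consequently

$$\log Ee^{s(S-Mc)}\le\frac{s^2(V_n+Mc^2)}{2(1-sc)} .$$

Bernstein's bound [Boucheron, Lugosi and Massart (2013), Section 2.4] shows that $S-Mc$ exceeds $\{2(V_n+Mc^2)u\}^{1/2}+cu$ with probability at most $e^{-u}$. Therefore

$$P\{S>q(u)\}\le e^{-u},\qquad q(u)=(2V_nu)^{1/2}+2c(u+M).$$

Since $q$ is concave and nonnegative and $g_n\ge1$,

$$E(S-q(g_n))^+\le e^{-g_n}q'(g_n)\le te^{-\omega}q(g_n).$$

The inequality $U_n<\lambda$ says that $q(g_n)+b<n(\lambda-\bar Y_n)$. Applying Jensen's inequality to $W$, we get

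$$(M+n)E[(\mu-\lambda)^+\mid Y_1,\dots,Y_n]\le E\big(S+Z-n(\lambda-\bar Y_n)\big)^+\le E(S-q(g_n))^++\Psi(b).$$

Since $b/t\le N(\lambda-\bar Y_n)$, it follows from (2.10) that

$$NE[(\mu-\lambda)^+\mid Y_1,\dots,Y_n]+b\le J\big(N(\lambda-\bar Y_n)\big)+e^{-\omega}n(\lambda-\bar Y_n).\tag{2.15}$$

Apply (2.15) at time $\tau$ on the event $\{L<\lambda\}=\{U_\tau<\lambda\}$. Off this event, $b(\tau/N)$ is the constant $b(1)$. The posterior mean of $\mu$ is $(Mm+n\bar Y_n)/(M+n)$, and so

$$E[\tau(\lambda-\bar Y_\tau);L<\lambda]=E[\tau(\lambda-\mu)+M(m-\mu);L<\lambda]\le E[\tau\cdot(\lambda-\mu)^+]+C .$$

In the last expectation, the part with $\lambda-\mu\le1/N$ is at most 1. For the rest, use (2.12) together with

$$E[\sigma^2/(\lambda-\mu);\,\lambda-\mu>1/N]\le\ell\sup v+E\sigma^2.$$

The result is a bound $CK(1+|\lambda|)$. As $e^{-\omega}\to0$, this proves (2.14). The last assertion follows from (2.13). □

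**3. Asymptotically Bayes allocation rules.** Let $Y_{j,1},Y_{j,2},\dots$ be the successive observations from $F_j$, and attach a subscript $j$ to the quantities of Section 2. At each stage, sample from a population whose current bound (2.1) is largest. Call this rule $\varphi_N^0$ if it uses the allowance (2.2), and $\varphi_N^D$ if it uses (2.9). For either rule,

$$T_N(j)\le\tau_j(L_i)\quad\text{for all }i\ne j,\tag{3.1}$$

because population $j$ is never chosen once its bound is below $L_i$.

Let the subscript $*$ refer to the first population with mean $\mu^*$. Consider the following conditions on $H$, for every $j$:

$$\sigma_j>0\text{ a.s.},\quad E(\sigma_j^2+\Delta_j)<\infty,\quad\text{and the limit }a_j\text{ in (1.2) exists and is finite};\tag{3.2}$$

$$\lim_{\eta\downarrow0}\limsup_{x\downarrow0}x^{-1}E[\sigma_j^2;\,\sigma_j<\eta,\,0<\Delta_j\le x]=0;\tag{3.3}$$

$$E[\sigma_*^2;\,0<\Delta_j\le x]=O(x),\qquad E[\Delta_j\exp(\kappa_*^{1+\varepsilon})]<\infty\text{ for some }\varepsilon>0.\tag{3.4}$$

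We call $H$ *smooth* if, for each $j$ and $\varepsilon>0$, there is a σ-field $\mathscr G$ with $\sigma(F_i:i\ne j)\subset\mathscr G\subset\sigma(F_1,\dots,F_k)$ that has the following two properties.

(a) Given $\mathscr G$, the distribution $F_j$ belongs to an exponential family $e^{\theta t(x)-\psi(\theta)}d\nu(x)$ in which the mean of $x$ is $\psi'(\theta)$.

(b) Let $\theta_0$ be an interior parameter value with $\psi'(\theta_0)=\mu_j^*$. Let $h$ be the conditional density of $\theta$ at $\theta_0$ if that density exists and is continuous near $\theta_0$. In all other cases let $h=0$. Then $Eh\ge a_j-\varepsilon$.

THEOREM 3. *Let $H$ satisfy* (3.2)–(3.4).

(i) $r_N(\varphi_N^0)\le\{\frac12\sum_ja_j+o(1)\}(\log N)^2$.

(ii) *If $H$ is smooth, then $r_N^*\ge\{\frac12\sum_ja_j+o(1)\}(\log N)^2$.*

THEOREM 4. *Let the $F_j\sim\mathscr D(M_jG_j)$ be independent, where each $G_j$ is nondegenerate with mean $m_j$ and finite variance. Put $K=(\log N)^2+\sum_jJ_j(N)$ and*

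$$A_N=\frac12\sum_{j=1}^kM_jE[\mu_j-m_j;\,\mu_j>\mu_j^*]\,(\log N)^2+\sum_{j=1}^kEJ_j(N\Delta_j).$$

(i) $r_N(\varphi_N^D)\le A_N+o(K)$.

(ii) $r_N^*\ge A_N-o(K)$.

REMARK. By concavity, $EJ_j(N\Delta_j)\ge J_j(N)E(\Delta_j\wedge1)$. If the priors are identical, then $K=O(A_N)$, and Theorem 4 gives (1.3) together with $r_N(\varphi_N^D)\sim r_N^*$.

EXAMPLE. Under the assumptions of Theorem 3(i) of Lai (1987), the quantities $\sigma_j$, $1/\sigma_j$ and $\kappa_j$ are bounded. The substitution $d\mu=\sigma^2d\theta$ and dominated convergence show that $a_j=Eh$ for $\mathscr G=\sigma(F_i:i\ne j)$. So $H$ is smooth and satisfies (3.2)–(3.4), and $\frac12\sum a_j$ is Lai's constant. The one rule $\varphi_N^0$ is therefore asymptotically Bayes for all these families and priors, including dependent priors.

The same argument covers full multiparameter exponential families that have $x$ among their sufficient statistics, when the prior density is continuous with compact support in the interior of the parameter space. One conditions on all natural parameters except the coefficient of $x$ in $F_j$. Normal populations with unknown variances and gamma populations with unknown shapes are included.

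LEMMA 2. *The prior of Theorem 4 is smooth and satisfies* (3.2) *and* (3.3), *with $a_j=M_jE[\mu_j-m_j;\mu_j>\mu_j^*]$. It also satisfies* (3.4) *if $\int\exp(|x|^{1+\varepsilon})\,dG_j<\infty$ for some $\varepsilon>0$ and all $j$.*

PROOF. By Lemma 1(i), $\mu_j^*$ has a density, and it is independent of $F_j$. If $0\le f(F_j)\le\sigma_j^2$, then $E[f;\mu_j\in d\lambda]$ has a density $v_f\le v_j$. Lebesgue's differentiation theorem and bounded convergence give

$$x^{-1}E[f;\,0<\Delta_j\le x]\to Ev_f(\mu_j^*).$$

The choices $f=\sigma_j^2$ and $f=\sigma_j^2I_{\{\sigma_j<\eta\}}$ prove (3.2), (3.3) and the formula for $a_j$.

For smoothness, partition the line into finitely many intervals and discard the $G_j$-null ones, leaving $I_1,\dots,I_r$ with $r\ge2$. The masses $p_i=F_j(I_i)$ have a Dirichlet distribution. They are independent of the conditional laws $F_j(\cdot\mid I_i)$, whose means $z_i$ are distinct. The vector $(\log(p_i/p_1))_{i\ge2}$ has a positive continuous density. Write it as $\theta(z_i-z_1)_{i\ge2}$ plus an orthogonal component.

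Let $\mathscr G$ be generated by this component, the conditional laws and the other populations. Then (a) holds with $t=z_i$ on $I_i$, and $\theta$ has a continuous conditional density. Changing variables from $\theta$ to $\mu_j$ gives $Eh=Ev_f(\mu_j^*)$, where $f=\psi''(\theta)=\sum p_iz_i^2-\mu_j^2$. As the partition is refined, $f\uparrow\sigma_j^2$, and so $Eh\uparrow a_j$.

The first part of (3.4) holds because the $v_i$ are bounded. For the second, drop the subscript and note that

$$\kappa\le2y+Q_y/\sigma^2,\qquad Q_y=\int_{|x-\mu|>2y}|x-\mu|^3\,dF(x).$$

Since $Y_1\sim G$, the Jensen and Schwarz inequalities give $EQ_y\le C\exp(-y^{1+\varepsilon}/2)$. The two random factors in (2.11) are beta variables, so $P\{\sigma^2<u\}\le Cu^c$ for some $c>0$. Taking $u=\exp(-y^{1+\varepsilon}/4)$, we find that $P\{\kappa>2y+1\}\le C\exp(-c'y^{1+\varepsilon})$ with $c'>0$. As $E\Delta_j^2<\infty$, (3.4) follows with $\varepsilon/2$. □

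Fix $0<\rho<\frac12$ and define

$$X_j=\Delta_j\,\tau_j\big(\mu_j+(1-\rho)\Delta_j\big).$$

LEMMA 3. *In the setting of either theorem,*

$$\limsup_{d\downarrow0}\limsup_{N\to\infty}K^{-1}\big\{E[X_j;\Delta_j\le d]-\tfrac12(1-\rho)^{-2}a_j\ell^2\big\}\le0 .$$

PROOF. Drop the subscript and let $d<1$. The part with $\Delta\le1/N$ is at most 1. On the rest apply (2.12) with $\delta=(1-\rho)\Delta$. The last three terms of (2.12) contribute at most $CKP\{0<\Delta\le d\}+o(K)$.

If a measure $Q$ satisfies $Q(0,x]\le cx$ for $x\le d$, then $\int_{(0,d]}f\,dQ\le c\int_0^df\,dx$ for every nonincreasing $f\ge0$. We apply this to the least nonincreasing majorants of the integrands below. It gives

$$E[\sigma^2/\Delta;\,\Delta>1/N]=O(\ell),\tag{3.5}$$

so the term $2\omega$ contributes $o(\ell^2)$.

On $\{\sigma\ge\eta\}$, bound the logarithm in (2.12) by $\log^+(N\Delta^2/\eta^2)$. The majorant of $2x^{-1}\log^+(Nx^2/\eta^2)$ has integral $\frac12\ell^2+O(\ell)$ over $(0,d]$, and $c$ may be taken to tend to $a_j$ as $d\downarrow0$.

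On $\{\sigma<\eta\}$, use the bound $\ell$. The contribution is at most

$$C\ell^2\sup_{x\le d}x^{-1}E[\sigma^2;\sigma<\eta,\,0<\Delta\le x].$$

Let $d\downarrow0$ and then $\eta\downarrow0$, using (3.3). □

PROOF OF THEOREM 3(i). We follow Lai's decomposition. By (3.1),

$$\Delta_jT_N(j)\le X_j+N\Delta_jI_{\{L_*<\mu^*-\rho\Delta_j\}} .$$

By Theorem 1(ii), the last term has expectation at most

$$1+E\Delta_j+\rho^{-2}E[\sigma_*^2/\Delta_j;\Delta_j>1/N]+NE[\Delta_j;\kappa_*>\ell/(\log\ell)^2].$$

This is $O(\ell)$, by (3.4) and the argument for (3.5). For fixed $d$, (2.3) with $r=n_0$ gives $E[X_j;\Delta_j>d]=O(\ell+n_0+B)=o(\ell^2)$. Apply Lemma 3 and let $\rho\downarrow0$. □

PROOF OF THEOREM 4(i). Put

$$u_j=\omega\sigma_jN^{-1/2}+\rho^{-3}K/N,\qquad\lambda_j=\max_{i\ne j}(\mu_i+u_i),\qquad\zeta_j=(\mu_j-L_j)^+ .$$

The threshold $\lambda_j$ is independent of population $j$ and its observations. Since $K=o(N)$, it converges to $\mu_j^*$, with an integrable bound. By (2.13), $E\zeta_j\to0$.

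The means are a.s. distinct. Let $i$ be the best population and $i'$ the second best. Put $j\ne i$ in class 1 if $\Delta_j<u_j/\rho$. Otherwise put it in

- class 2 if $L_i-\mu_j\ge(1-\rho)\Delta_j$;
- class 3 if $u_j\le L_i-\mu_j<(1-\rho)\Delta_j$;
- class 4 if $L_i-\mu_j<u_j$.

We bound the contribution of each class to (1.1).

*Class 1.* Here either $N\Delta_j\le4\rho^{-2}\omega^2\sigma_j^2/\Delta_j$ or $N\Delta_j\le2\rho^{-4}K$. By (3.5),

$$E[N\Delta_j;\,j\text{ in class 1}]\le1+O(\omega^2\ell)+2\rho^{-4}KP\{0<\Delta_j\le2\rho^{-4}K/N\}=o(K).\tag{3.6}$$

*Class 2.* Here $\Delta_jT_N(j)\le X_j$, and Lemma 3 handles $\Delta_j\le d$. For $\Delta_j>d$, use (2.3) with $\varepsilon=\rho$ and $r=n_0$. The stopping time $\tau$ in $X_j$ is at least $\tau_j(\lambda_j)$. By Lemma 1(ii), $b_j((\tau-1)/N)\le b_j(\tau/N)\,n_0/(n_0-1)$. Together with Lemma 1(iii), this gives

$$E[X_j;\Delta_j>d]\le\{(1-\rho)^{-2}+o(1)\}\,Eb_j(\tau_j(\lambda_j)/N)+o(K).\tag{3.7}$$

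*Class 3.* Fix the indices $i,j$ and put $\delta=L_i-\mu_j$. Given the distributions and the observations from population $i$, the expectation of $\tau_j(L_i)$ is $f(\delta)$, where $f(x)=E_{F_j}\tau_j(\mu_j+x)$.

If $\delta>1$, then $f(\delta)\le C(\ell\sigma_j^2+K+\Lambda_j)$ by (2.12). Also $\Delta_j\le\zeta_i/\rho$. By independence this case contributes $o(K)$.

If $u_j\le\delta\le1$, then $\omega$ and $\frac12\log^+(N\delta^2/\sigma_j^2)$ are both at most $N^{1/2}\delta/\sigma_j$. So for large $N$, (2.12) gives

$$f(\delta)\le C(\sigma_jN^{1/2}+K+\Lambda_j)/\delta\le C\rho^3Nu_j(1+\Lambda_j/K)/\delta .$$

By considering only $\delta<x<(1+\rho/2)\delta$ in the following integral, we see that

$$\frac{\Delta_j}{\delta}\le\frac6{\rho^2}\int_{u_j}^2(\mu_i-\mu_j-x)^+I_{\{L_i<\mu_j+x\}}\,\frac{dx}{x^2}.$$

By Theorem 2, the expectation of the integral given $F_j$ is at most $CK(1+|\mu_j|)/(Nu_j)$. Multiply these bounds and use Lemma 1(iii). Class 3 then contributes at most $C\rho K+o(K)$.

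*Class 4.* Write $\Delta_j=(\mu_i-\mu_{i'})+(\mu_{i'}-\mu_j)$. If class 4 is not empty, then $L_i<\lambda_i$. Consider a population that attains the maximum defining $\lambda_i$. Either it is in class 1, or its gap is at most $(\mu_i-\lambda_i)/(1-\rho)$. In both cases its gap is at least $\mu_i-\mu_{i'}$. By (3.1), therefore,

$$\begin{aligned}\sum_{\text{class 4}}\Delta_jT_N(j)\le{}&\frac{N(\mu_i-\lambda_i)^+I_{\{L_i<\lambda_i\}}}{1-\rho}+\sum_{\text{class 1}}N\Delta_j\\&+\sum_{\text{class 4},\ j\ne i'}(\mu_{i'}-\mu_j)\tau_j(L_{i'}).\end{aligned}\tag{3.8}$$

The second term is covered by (3.6). Take the expectation of the first term, add (3.7) for all $j$, and apply Theorem 2 to each population conditionally on $\lambda_j$. The total is at most

$$(1-\rho)^{-2}\sum_jEJ_j(N\hat\Delta_j)+o(K),\qquad\hat\Delta_j=\big(\lambda_j-\bar Y_{j,\tau_j(\lambda_j)}\big)^+ .$$

Since $\tau_j\ge n_0\to\infty$, almost surely $\hat\Delta_j/\Delta_j\to1$ if $\Delta_j>0$, while $\hat\Delta_j=0$ eventually if $\Delta_j=0$. Concavity, (2.13) and dominated convergence give

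$$EJ_j(N\hat\Delta_j)\le EJ_j(N\Delta_j)+o(K).$$

It remains to bound the last sum in (3.8). That sum is empty when there are only two populations. For any fixed pair $i',j$, the preceding estimates can thus be applied to that pair alone, with $\tau_j(L_{i'})$ in place of $T_N(j)$. They show that

$$E[(\mu_{i'}-\mu_j)^+\tau_j(L_{i'})]=O(K).$$

If $j$ is in class 4, then $0<\mu_i-\mu_j<2\zeta_i$. For fixed distinct $i,i',j$, condition on populations $i',j$ and their observations. The conditional probability of this event is at most $\sup_\lambda P\{0<\mu_i-\lambda<2\zeta_i\}$. This tends to zero, because $\mu_i$ has a continuous distribution and $E\zeta_i\to0$. So the last sum in (3.8) has expectation $o(K)$.

Collect the bounds, and let $N\to\infty$, then $d\downarrow0$, then $\rho\downarrow0$. □

**4. Lower bounds from one-armed problems and the proofs of Theorems 3(ii) and 4(ii).** Take any sequence of rules. Fix $0<\varepsilon<\frac12$ and $0<d<1$, and let $n^*=\lfloor\varepsilon N/k\rfloor$ and $T_j=T_N(j)\wedge n^*$. If the best population receives fewer than $n^*$ observations, then $\sum_i(T_N(i)-n^*)^+\ge(1-\varepsilon)N$, and all these excess observations come from other populations. Hence

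$$\sum_j\Delta_jT_N(j)\ge\sum_j(R_j'+R_j''),\tag{4.1}$$

where

$$R_j'=\Delta_jT_jI_{\{\Delta_j\le d\}}+\varepsilon N(\mu_j-\mu_j^*)^+I_{\{T_j<n^*\}},$$

$$R_j''=\Delta_jT_jI_{\{\Delta_j>d\}}+(1-2\varepsilon)N(\mu_j-\mu_j^*)^+I_{\{T_j<n^*\}}.$$

Given the other distributions, $T_j$ is a randomized stopping time for $Y_{j,1},Y_{j,2},\dots$. Each term is thus the loss in a one-armed problem with the known standard $\lambda=\mu_j^*$. The next lemma is a one-armed version of the argument in Section 4 of Lai (1987).

LEMMA 4. *If $H$ is smooth, then $\liminf\ell^{-2}ER_j'\ge a_j/2$.*

PROOF. By Fatou's lemma it suffices to show that $\liminf\ell^{-2}E(R_j'\mid\mathscr G)\ge h/2$. Work conditionally on $\mathscr G$. We may assume $h>0$ and pass to a subsequence on which the conditional expectation is $O(\ell^2)$.

Fix $0<\eta<\frac14$, let $A=\{T_j<n^*\}$, and consider $N^{\eta-1/2}\le u\le N^{-\eta}$. Integrate the second term of $R_j'$ over $[\theta_0+\eta u,\theta_0+2\eta u]$. This shows that the interval contains a point $\theta'$ with $P_{\theta'}(A)=O(\ell^2/(Nu^2))$, uniformly in $u$.

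Let $\theta=\theta_0-u$, and let $I(\theta,\theta')$ be the Kullback–Leibler number. Wald's identity and the information inequality [see Garivier, Ménard and Stoltz (2019)] give

$$I(\theta,\theta')E_\theta T_j\ge P_\theta(A)\log\{1/P_{\theta'}(A)\}-\log2 .$$

If $P_\theta(A)\ge1-\eta$, it follows that

$$E_\theta T_j\ge\frac{1-\eta-o(1)}{(1+2\eta)^2}\cdot\frac{2\log(Nu^2)}{u^2\psi''(\theta_0)} .$$

If $P_\theta(A)<1-\eta$, the same bound holds because $E_\theta T_j\ge\eta n^*$. Now $\Delta_j\sim u\psi''(\theta_0)$, and the integral of $2u^{-1}\log(Nu^2)$ over the stated range is $\frac12(1-4\eta)\ell^2$. Integrate against the conditional density and let $\eta\downarrow0$. □

LEMMA 5. *For the prior of Theorem 4,*

$$ER_j''\ge(1-2\varepsilon)EJ_j(N\Delta_j)-KP\{0<\Delta_j\le d\}-o(K).$$

PROOF. Drop the subscript $j$. Replacing $T$ by $T\vee n_0$ increases $ER''$ by at most $n_0E\Delta=o(K)$, so assume $T\ge n_0$. Let

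$$\pi_n=E[(\mu-\lambda)^+\mid\lambda,Y_1,\dots,Y_n].$$

Conditioning at time $T$, and then discarding a nonnegative term, gives

$$ER''\ge E[\Delta T+(1-2\varepsilon)N\pi_TI_{\{T<n^*\}};\,\Delta>d].\tag{4.2}$$

Fix a realization with $\Delta>d$ and $\bar Y_n\to\mu$. In the next display, expectations refer only to the auxiliary variables in (2.7). By the independence of $W$, and then by Jensen's inequality for the $\xi_i$,

$$\begin{aligned}(M+n)\pi_n&=E\Big(Z+(m-\lambda)\gamma(\mathbb R)+\sum_1^n\xi_i(Y_i-\lambda)\Big)^+\\&\ge\Psi\big(n(\lambda-\bar Y_n)+\varepsilon\Delta n\big)-E\big(|m-\lambda|\gamma(\mathbb R)-\varepsilon\Delta n\big)^+ .\end{aligned}$$

The subtracted term decreases exponentially in $n$. So for large $N$ it is at most $1/N$ for all $n\ge n_0$. For such $n$ we also have $\lambda-\bar Y_n\le(1+\varepsilon)\Delta$ and $M\le2\varepsilon n$. With $s=(1+2\varepsilon)\Delta n$, it follows that $\pi_n\ge\Delta\Psi(s)/s-1/N$. Therefore

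$$\Delta n+(1-2\varepsilon)N\pi_n\ge(1-2\varepsilon)J(N\Delta)-1\qquad\text{for all }n\ge n_0 .$$

Moreover $\Delta n^*\ge J(N\Delta)$ for large $N$, since $J(y)=o(y)$.

Thus, whatever the value of $T$, the integrand in (4.2) is at least $(1-2\varepsilon)J(N\Delta)-1$ outside an event whose probability tends to zero. By (2.13), the integral of $J(N\Delta)$ over that event is $o(K)$, and its integral over $\{\Delta\le d\}$ is at most $KP\{0<\Delta\le d\}$. □

PROOF OF THEOREMS 3(ii) AND 4(ii). Theorem 3(ii) follows from (4.1) and Lemma 4. For Theorem 4(ii), combine (4.1) with Lemmas 2, 4 and 5, and let $d$ and $\varepsilon$ tend to zero. □

**5. Evaluation of the tail term and discussion.** We now make (1.3) explicit. Write $\bar G(x)=G(x,\infty)$.

THEOREM 5. *In Theorem 4 let all the priors equal $\mathscr D(MG)$, and put $A=\frac12M(E\mu^*-m)>0$.*

(i) *The relation $r_N^*\sim A(\log N)^2$ holds if and only if $\int e^{tx}dG<\infty$ for all $t>0$. The bound $r_N^*=O((\log N)^2)$ holds if and only if this integral is finite for some $t>0$.*

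(ii) *If $\log\bar G(x)\sim-(x/c)^\beta$ with $c,\beta>0$, then*

$$r_N^*\sim A(\log N)^2+(k-1)\,c\beta(1+\beta)^{-1-1/\beta}(\log N)^{1+1/\beta}.$$

(iii) *If $\bar G(x)\sim cx^{-p}$ with $c>0$ and $p>2$, then*

$$r_N^*\sim\frac{p+1}{p}\Big\{\frac{cM\,\Gamma(p+1)}{p-1}\,N\Big\}^{1/(p+1)}\sum_{j=1}^kE\Delta_j^{1/(p+1)} .$$

PROOF. Write $Z=Z_1-Z_2$, where $Z_1=\int(x-m)^+d\gamma$ and $Z_2=\int(m-x)^+d\gamma$ are independent. The variable $Z_1$ is infinitely divisible, with Lévy measure $\nu$ given by

$$\nu(s,\infty)=M\int_0^\infty\bar G(m+s/w)\,w^{-1}e^{-w}\,dw.\tag{5.1}$$

For every $x>0$,

$$P\{Z_2\le x\}P\{Z_1>s+x\}\le P\{Z>s\}\le P\{Z_1>s\}.\tag{5.2}$$

Let $\beta>0$, $\alpha=\beta/(1+\beta)$ and

$$t_0=\liminf_{s\to\infty}s^{-\alpha}\log(1/P\{Z>s\}).$$

For $t>0$ put $s=(t^{-1}\log y)^{1/\alpha}$. If $t<t_0$, this choice of $s$ in (1.4) gives $J(y)\le s+1$ for large $y$. Conversely, since $\Psi(s)/s$ decreases, $J(y)<s$ implies

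$$P\{Z>s+1\}\le\Psi(s)<s^2\exp(-ts^\alpha).$$

Hence

$$\limsup_{y\to\infty}J(y)/(\log y)^{1/\alpha}=t_0^{-1/\alpha},\tag{5.3}$$

and this is a limit whenever the lim inf defining $t_0$ is a limit.

By Theorem 25.3 of Sato (1999), $E\exp(tZ_1^\alpha)<\infty$ if and only if $\int_1^\infty\exp(ts^\alpha)\,d\nu(s)<\infty$. Laplace's method gives

$$\log\int_{1/x}^\infty\exp\{t(wx)^\alpha-w\}\,\frac{dw}{w}\sim\beta^{-1}(\alpha t)^{1+\beta}x^\beta,\qquad x\to\infty .$$

In view of (5.2), therefore,

$$\beta^{-1}(\alpha t_0)^{1+\beta}=\sup\Big\{u\ge0:\int\exp\{u(x^+)^\beta\}\,dG<\infty\Big\}.\tag{5.4}$$

Since $EJ(N\Delta_j)$ has the order of $J(N)$, part (i) follows from (5.3) and (5.4) with $\beta=1$.

In case (ii), the right side of (5.4) is $c^{-\beta}$. We have $P\{Z_1>s\}\ge1-\exp\{-\nu(s,\infty)\}$ and

$$\nu(s,\infty)\ge M\bar G(m+x)\int_{s/x}^\infty w^{-1}e^{-w}\,dw .$$

Choose $x$ to minimize $s/x+(x/c)^\beta$. The minimum is $t_0s^\alpha$, so the lim inf defining $t_0$ is a limit. Thus

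$$J(y)\sim c\beta(1+\beta)^{-1-1/\beta}(\log y)^{1+1/\beta}.$$

Exactly $k-1$ of the $\Delta_j$ are positive, so dominated convergence gives (ii).

In case (iii), dominated convergence in (5.1) gives $\nu(s,\infty)\sim cM\Gamma(p)s^{-p}$. A nonnegative infinitely divisible variable with a regularly varying Lévy tail has an asymptotically equal tail [Embrechts, Goldie and Veraverbeke (1979)]. By (5.2), the same is true of $Z$. Hence $\Psi(s)/s\sim cM\Gamma(p)s^{-p}/(p-1)$, and minimization in (1.4) yields

$$J(y)\sim(1+1/p)\{cM\Gamma(p+1)y/(p-1)\}^{1/(p+1)}.$$

Dominated convergence again completes the proof. □

The constant $A$ has a simple meaning. It is half the prior sample size $M$ times the expected gain, per observation, from knowing which population is best. For Bernoulli populations with independent Beta$(a,b)$ priors it equals

$$\tfrac12\{(a+b)E\max_jp_j-a\}.$$

These are the priors of Lai's numerical comparisons, which lie outside the variance condition of his theorem. By Lemma 2 and Theorem 3, $\varphi_N^0$ is asymptotically Bayes for them. The same holds for Dirichlet priors with normal base distributions.

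In a known exponential family, Bayesian and frequentist efficiency can be attained together. Theorem 3 shows that Bayesian efficiency requires much less knowledge. At fixed nondegenerate distributions with finite third moments, Theorem 1 bounds the regret of $\varphi_N^0$ by $O((\log N)^2/\log\log N)$. This bound exceeds the Lai–Robbins order, but it is negligible on the scale of (1.2). Theorem 5 locates the point at which protection against an unseen tail stops being negligible on that scale.

Three limitations should be noted. For priors that are not smooth in our sense, such as those on a nonnormal location family, Theorem 3(i) is only an upper bound, since the sample mean may be inefficient. The exact tail term has been derived only for independent Dirichlet priors. Finally, the results are first order: $\omega$, $n_0$ and (2.2) were chosen to simplify the proofs, and we make no claim about moderate horizons.
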